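# MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS: WHICH DEFINABLE FEASIBLE SETS HAVE A PIECEWISE SMOOTH EXACT PENALTY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint qualifications such as pseudonormality guarantee that the standard penalty function of a mathematical program with equilibrium constraints (MPEC) is exact. They concern one description of the feasible set, and their failure leaves open whether a better description exists. We settle this question for closed sets that are definable in an o-minimal structure, for example semialgebraic sets. A description may use $C^1$ equations, inequalities and complementarity constraints, and auxiliary variables that are locally Lipschitz functions of the original ones. Some description is exact at $x^*$ for all locally Lipschitz objectives if and only if the tangent cones of the set have only finitely many limits at each point near $x^*$. The points where this fails form a set of codimension at least three. On any ball, a single description satisfies a local error bound at all other feasible points. We also characterize the definable sets that have an exact description by $C^1$ equations and inequalities alone, and those that have one satisfying the Mangasarian-Fromovitz condition.

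**Key Words:** Mathematical programs with equilibrium constraints, Exact penalization, Error bounds, Constraint qualification, Tangent cones, O-minimal structures.

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be the feasible set of the mathematical program with equilibrium constraints (MPEC)

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge 0, \tag{1}$$

where the constraint functions are continuously differentiable. Adding a multiple of the constraint violation to $f$ gives a penalty function. It is called exact at a local minimizer $x^*$ if, for some finite multiple, $x^*$ is an unconstrained local minimizer of this function.

Building on Bertsekas and Ozdaglar [5], Kanzow and Väth [12] derived enhanced Fritz John conditions for (1) and extracted from them a constraint qualification (CQ), MPEC generalized pseudonormality. They proved that it implies a local error bound, and hence exactness and the Abadie condition MPEC-ACQ. Weaker sufficient conditions followed, among them quasinormality [21] and directional versions of both CQs [2, 3].

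All these conditions test the functions in (1), and equivalent formulations of one problem can behave very differently [4, 10]. For example, the origin minimizes $x_1$ subject to $0\le x_2\perp x_1^3-x_2\ge0$, but it has no Lagrange multipliers of any sign, and the penalty function is not exact. After the redundant constraint $x_1\ge0$ is added, an error bound holds. This raises a question that no CQ answers: when is the failure of exactness caused by the description, and when is it caused by the set?

We answer this question for closed definable sets. These include the feasible sets of MPECs with polynomial data and, locally, with analytic data. By a *model* of $X$ we mean a $C^1$ system of the type (1) that describes $X$, possibly with auxiliary variables that are locally Lipschitz functions of $x$. We ask for exactness for all objectives, because a single smooth objective can always be handled locally by the useless constraint $f(x)\ge f(x^*)$. Let $\Sigma(X)$ be the closure of the set of those $x\in X$ at which the tangent cones $T_X(p)$, $p\to x$, have infinitely many different limits. Our main result, Theorem 4.5, says the following.

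- No model is exact at a point of $\Sigma(X)$.
- On every ball, there is one model that satisfies a local error bound at all feasible points outside $\Sigma(X)$. At these points the penalty function is exact, and local minimizers of smooth objectives are M-stationary.
- The set $\Sigma(X)$ has dimension at most $n-3$.

The same criterion decides whether $X$ has any piecewise smooth exact penalty term. The central step holds for arbitrary closed sets: if multipliers exist and are uniformly bounded, with no condition on their signs, then the constraints can be rewritten so that an error bound holds. Complementarity constraints are the tool for this rewriting, and Theorem 5.1 determines when they can be avoided.

The closest earlier results that we know are the following. Rockafellar [17] found an obstruction to piecewise smoothness which excludes, for instance, the Euclidean norm. Cornet and Czarnecki [7] represent epi-Lipschitzian sets by one nondegenerate inequality, whose function need not be smooth on the boundary. Kurdyka, Le Gal and Nguyen [14] characterize definable $C^1$ manifolds by their tangent cones, which corresponds to the case of regular equations. Bolte, Hochart and Pauwels [6] restore the Mangasarian-Fromovitz condition (MFCQ) for definable inequalities by perturbing the feasible set, whereas here the set is fixed. We are not aware of an earlier geometric characterization of the sets that have a smooth description with an error bound.

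Section 2 collects definitions and tools. Section 3 passes from bounded multipliers to error bounds, and Section 4 proves the main theorem. Section 5 treats ordinary nonlinear programs and compares the criterion with known CQs. Section 6 discusses the limits of the results.

Notation: $\|\cdot\|$ is the Euclidean norm, $B_\varepsilon(x)$ is an open ball, and $d_S$ is the distance to a set $S$. A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The *cluster values* at $x$ of a map $\xi$ defined on $S$ are the limits of sequences $\xi(p_k)$ with $p_k\in S$ and $p_k\to x$. Constant sequences are allowed.

## 2 Background Material

Throughout, $X\subseteq\mathbb R^n$ is nonempty and closed. We write $T_X(p)$ for the Bouligand tangent cone at $p\in X$ and $N^F_X(p):=T_X(p)^\circ$ for the Fréchet normal cone. We will often use

$$d_{T_X(p)}(v)=\liminf_{t\downarrow0}\frac{d_X(p+tv)}{t},\qquad\quad \eta^Tv\le\|\eta\|\,d_T(v)\quad(\eta\in T^\circ). \tag{2}$$

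The first relation is [18, Example 8.53]. The second holds for every closed cone $T$ by the Cauchy-Schwarz inequality.

**Definition 2.1.** *Let $U\subseteq\mathbb R^n$ be open. A* model *of $X$ on $U$ is a system*

$$g(x,z)\le0,\quad h(x,z)=0,\quad 0\le G(x,z)\perp H(x,z)\ge0 \tag{3}$$

*with $C^1$ data on $U\times\mathbb R^s$, $s\ge0$, whose solution set $\hat X$ is the graph of a locally Lipschitz map $\zeta:X\cap U\to\mathbb R^s$. It is an* NLP model *if it has neither auxiliary variables $z$ nor complementarity constraints.*

The local minimizers of $f(x)$ on $\hat X$ and on $X\cap U$ correspond one to one. As in [12], we write (3) as $F(w)\in\Lambda$ with $w=(x,z)$. Here $\Lambda$ is a product of $m$ half-lines, some copies of $\{0\}$, and $q$ copies of $C:=\{(a,b)\in\mathbb R^2\mid 0\le a\perp b\ge0\}$. The set $\Lambda$ has $2^m3^q$ different tangent cones, cf. [12, Lemma 5.4]. The residual and the penalty function are

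$$r(w):=d_\Lambda(F(w)),\qquad P_\alpha(x,z):=f(x)+\alpha\, r(x,z).$$

The residual is bounded above and below by positive multiples of

$$\sum_i\max\{0,g_i\}+\sum_i|h_i|+\sum_i|\min\{G_i,H_i\}|,$$

so everything below applies to both penalty functions studied in [12].

**Definition 2.2.** *Let $x^*\in X\cap U$ and $w^*:=(x^*,\zeta(x^*))$. The model is*

*(a)* calm *at $x^*$ if $d_{\hat X}\le\kappa r$ near $w^*$ for some $\kappa>0$;*

*(b)* exact *at $x^*$ if, for every locally Lipschitz $f:\mathbb R^n\to\mathbb R$ with a local minimum on $X$ at $x^*$, there is an $\alpha\ge0$ such that $w^*$ is a local minimizer of $P_\alpha$.*

The following lemma is a variant of a standard fact. It shows that calm models are exact, and that the two notions agree if $s=0$.

**Lemma 2.3.** *A model is exact at $x^*$ if and only if, for some $\kappa>0$,*

$$d_X(x)\le\kappa\, r(x,z)\quad\text{for all }(x,z)\text{ near }w^*. \tag{4}$$

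*If (4) fails, then exactness already fails for a $C^1$ objective.*

*Proof.* Let (4) hold, let $L$ be a Lipschitz constant of $f$ near $x^*$, and let $p\in X$ be nearest to $x$. For $(x,z)$ near $w^*$, we obtain $f(x^*)\le f(p)\le f(x)+L\kappa\, r(x,z)$.

If (4) fails, there are $(x_k,z_k)\to w^*$ with $d_k:=d_X(x_k)>0$ and $r(x_k,z_k)\le d_k/k^2$. We may assume $\|x_{k+1}-x^*\|<\|x_k-x^*\|/3$, so that the balls $B_{d_k/2}(x_k)$ are disjoint. Take a smooth function $\beta$ supported in $B_{1/2}(0)$ with $\beta(0)=1$. Then

$$f(x):=-\sum_k \frac{d_k}{k}\,\beta\Big(\frac{x-x_k}{d_k}\Big)$$

is $C^1$ and vanishes on $X$. For every $\alpha$, we have $P_\alpha(x_k,z_k)<0$ for all large $k$. □

Closed cones $T_k$ *converge* to a closed cone $T$ if $d_{T_k}\to d_T$ uniformly on bounded sets. Every sequence of closed cones has a convergent subsequence [18, Chapter 4].

**Definition 2.4.** *A* limit cone *of $X$ at $x\in X$ is a cluster value at $x$ of the map $p\mapsto T_X(p)$. We denote by $\Sigma(X)$ the closure of the set of points at which $X$ has infinitely many limit cones.*

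From Section 4 on, *definable* refers to a fixed o-minimal structure on the real field. The reader may think of semialgebraic sets. We use the following facts from [8], with the convention $\dim\emptyset=-\infty$.

(D1) Sets and maps given by first-order formulas in definable data are definable.

(D2) A bounded definable function of one variable has one-sided limits. Every definable map is continuous on each member of some finite definable partition of its domain.

(D3) Definable bijections preserve dimension. If $S\subseteq\mathbb R^n$ is nonempty and definable, then $\dim(\operatorname{cl}S\setminus S)<\dim S$ and $\dim\operatorname{bd}S<n$. If $W\subseteq\mathbb R^n\times\mathbb R^k$ is definable, then the set of $x\in\mathbb R^n$ with an infinite fiber $W_x$ is definable and has dimension at most $\dim W-1$.

We also need a decomposition theorem of Kurdyka [13], in the o-minimal version of [15], and a special case of Whitney's extension theorem [20].

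**Theorem 2.5.** *(a) Every definable set has a finite partition into definable sets $Y$ with the following property, for some constant $M$: any $p,p'\in Y$ are joined by a piecewise $C^1$ path in $Y$ of length at most $M\|p-p'\|$.*

*(b) Let $S\subseteq\mathbb R^n$ be compact and $\xi:S\to\mathbb R^n$ be continuous. Suppose that $|\xi(p)^T(p'-p)|\le\omega(\|p'-p\|)\|p'-p\|$ for all $p,p'\in S$ and some modulus $\omega$. Then there is a $\varphi\in C^1(\mathbb R^n)$ with $\varphi=0$ and $\nabla\varphi=\xi$ on $S$.*

Finally, remainder terms can be absorbed by smooth functions.

**Lemma 2.6.** *Let $S$ be nonempty and compact, and let $\omega$ be a modulus. Then there is a $\theta\in C^1(\mathbb R^n)$ with $\theta=0$ and $\nabla\theta=0$ on $S$, and $\theta\ge\omega(d_S)\,d_S$ everywhere.*

*Proof.* By [19, Chapter VI, Theorem 2], there are a constant $c$ and a function $\Delta$, smooth outside $S$, with $d_S\le\Delta\le c\,d_S$ and $\|\nabla\Delta\|\le c$. Put $\theta(x):=\int_0^{2\Delta(x)}\omega(t)\,dt$. Then $\theta\ge\omega(\Delta)\Delta\ge\omega(d_S)d_S$. Moreover, $\theta=o(d_S)$, and $\|\nabla\theta\|\le2c\,\omega(2c\,d_S)$ outside $S$. □

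## 3 From Bounded Multipliers to Error Bounds

In this section, $X$ need not be definable. We start from a weak form of the multiplier rule.

**Definition 3.1.** *A family $\varphi_1,\dots,\varphi_N\in C^1(\mathbb R^n)$ has* bounded multipliers *at $x^*\in X$ if there is a $\kappa>0$ such that, for all $p\in X$ near $x^*$, every $\eta\in N_X^F(p)$ can be written as*

$$\eta=\sum_{j:\ \varphi_j(p)=0}\lambda_j\nabla\varphi_j(p)\qquad\text{with }|\lambda_j|\le\kappa\|\eta\|. \tag{5}$$

The signs of the multipliers are free, and the functions $\varphi_j$ need not describe $X$. The constraint functions of (1) have this property if, near $x^*$, all local minimizers of all $C^1$ objectives $f$ are weakly stationary with multipliers bounded by $\kappa\|\nabla f\|$.

Fix $\varphi_1,\dots,\varphi_N\in C^1(\mathbb R^n)$ with $N\ge1$, and an open ball $B$ that meets $X$. Choose a constant $L$ and a modulus $\omega$ such that, for all $j$ and all $y,y'\in B$,

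$$\|\nabla\varphi_j(y)\|\le L,\qquad \|\nabla\varphi_j(y)-\nabla\varphi_j(y')\|\le\omega(t)\quad\text{whenever }\|y-y'\|\le2t.$$

We measure how far a point $b$ violates the sign pattern of a point $a$ by

$$\delta(a,b):=\max\{|\varphi_j(b)|\ :\ \varphi_j(a)\varphi_j(b)\le0\},\qquad\max\emptyset:=0 .$$

**Lemma 3.2.** *Suppose that the family has bounded multipliers at $x^*\in X\cap B$. Then, for all $a\in X$ and $b\in\mathbb R^n$ sufficiently close to $x^*$,*

$$d_X(b)\le\kappa N(2+\kappa L)^N\Big(\delta(a,b)+\omega(\|b-a\|)\,\|b-a\|\Big).$$

*Proof.* For $t\in[0,1]$, put $x_t:=a+t(b-a)$ and $D(t):=d_X(x_t)$. Further, let

$$c_j:=\varphi_j(b)-\varphi_j(a),\qquad \delta:=\delta(a,b),\qquad \varepsilon:=\omega(\|b-a\|)\|b-a\|.$$

If $a$ and $b$ are close to $x^*$, then every point $p\in X$ that is nearest to some $x_t$ lies in $B$ and satisfies (5). Such a point is within $2\|b-a\|$ of each point of the segment. The mean value theorem therefore gives

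$$|\varphi_j(x_t)-\varphi_j(a)-tc_j|\le t\varepsilon,\qquad|\nabla\varphi_j(p)^T(b-a)-c_j|\le\varepsilon. \tag{6}$$

Let $J$ be the set of indices $j$ such that $\varphi_j(a)\ne0$ and $|\varphi_j(x_t)|\le LD(t)$ for some $t\in[0,1]$. For $j\in J$, let $t_j$ be the smallest such $t$. It is positive because $D(0)=0$. Put $u_j:=(1-t_j)|c_j|$.

We first bound $D$ in terms of the $u_j$. Let $\tau\in(0,1)$ be a point of differentiability of the Lipschitz function $D$ with $D(\tau)>0$. Let $p\in X$ be nearest to $x_\tau$. Then $\eta:=(x_\tau-p)/D(\tau)$ is a unit vector in $N_X^F(p)$. Since $D(t)\le\|x_t-p\|$ with equality at $t=\tau$, relations (5) and (6) yield

$$D'(\tau)=\eta^T(b-a)\le\kappa\sum_{j:\ \varphi_j(p)=0}(|c_j|+\varepsilon).$$

If $\varphi_j(p)=0$, then $|\varphi_j(x_\tau)|\le LD(\tau)$. Hence either $\varphi_j(a)=0$, in which case $|c_j|\le\delta$, or $j\in J$ and $t_j\le\tau$. Thus

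$$D'(\tau)\le\kappa\Big(N(\varepsilon+\delta)+\sum_{j\in J,\ t_j\le\tau}|c_j|\Big).$$

This also holds at points of differentiability with $D(\tau)=0$, where $D'(\tau)=0$. Integrating and using $t-t_j\le t(1-t_j)$, we get

$$\frac{D(t)}t\le\kappa\Big(N(\varepsilon+\delta)+\sum_{j\in J,\ t_j<t}u_j\Big)\qquad(0<t\le1). \tag{7}$$

Next, we claim that

$$u_j\le L\,\frac{D(t_j)}{t_j}+\varepsilon+\delta\qquad(j\in J). \tag{8}$$

Put $\mu:=LD(t_j)/t_j+\varepsilon$. By (6), we have $|\varphi_j(a)+t_jc_j|\le t_j\mu$. By symmetry, we may assume $\varphi_j(a)>0$. If $c_j\ge0$, it follows that $u_j\le c_j\le\mu$. If $c_j<0$, we use $\varphi_j(b)\ge-\delta$, which holds by the definition of $\delta$, and obtain

$$u_j=\varphi_j(a)+t_jc_j-\varphi_j(b)\le\mu+\delta.$$

This proves (8).

Now renumber so that $J=\{1,\dots,k\}$ and $t_1\le\dots\le t_k$. Put $V_0:=N(\varepsilon+\delta)$ and $V_j:=V_{j-1}+u_j$. By (7) and (8), we have $u_j\le\kappa LV_{j-1}+V_0$, and so $V_j\le(2+\kappa L)V_{j-1}$. Using (7) with $t=1$, we conclude that $d_X(b)\le\kappa V_k\le\kappa(2+\kappa L)^NV_0$. □

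A *min-max function* is a finite minimum of finite maxima of $C^1$ functions. We now form one maximum for each sign pattern. This device is familiar from the representation of piecewise affine functions, see [16]. In the nonlinear case, one additional function per pattern absorbs the remainder in Lemma 3.2.

**Theorem 3.3.** *Let $X$ be closed, $B$ be an open ball meeting $X$, and $\varphi_1,\dots,\varphi_N\in C^1(\mathbb R^n)$. Let $R$ be the set of points of $X\cap B$ at which this family has bounded multipliers.*

*(a) There is a min-max function $\rho\ge0$ whose zero set in $B$ is $X\cap B$ and such that, near each point of $R$, we have $d_X\le c\rho$ for some constant $c$.*

*(b) There is a model of $X$ on $B$ that is calm at every point of $R$.*

*Proof.* (a) Let $\sigma\in\{-1,0,1\}^N$ run through the sign vectors that $(\varphi_1,\dots,\varphi_N)$ takes on $X\cap B$. Let $S_\sigma\subseteq X$ be the closure of the set of points of $X\cap B$ with sign vector $\sigma$. Let $\theta_\sigma$ be the function from Lemma 2.6 for $S_\sigma$ and $\omega$. Define

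$$\rho_\sigma:=\max\big(\{\theta_\sigma\}\cup\{\varphi_j\mid\sigma_j\le0\}\cup\{-\varphi_j\mid\sigma_j\ge0\}\big),\qquad\rho:=\min_\sigma\rho_\sigma .$$

Each $\rho_\sigma$ vanishes on $S_\sigma$ and is positive elsewhere. Hence $\rho$ has the required zero set.

Let $x^*\in R$. It suffices to show that $d_X\le c\rho_\sigma$ near $x^*$ for each $\sigma$. This is clear if $x^*\notin S_\sigma$, since then $\rho_\sigma(x^*)>0$. Otherwise, let $b$ be close to $x^*$, and choose points $a_k\in X\cap B$ with sign vector $\sigma$ and $\|b-a_k\|\to d_{S_\sigma}(b)$. Because $d_{S_\sigma}(b)\le\|b-x^*\|$, these points are eventually close to $x^*$. By construction, $\delta(a_k,b)\le\rho_\sigma(b)$. Passing to the limit in Lemma 3.2 gives

$$d_X(b)\le\kappa N(2+\kappa L)^N\big(\rho_\sigma(b)+\theta_\sigma(b)\big)\le2\kappa N(2+\kappa L)^N\rho_\sigma(b).$$

(b) Evaluate $\rho$ by $s$ steps of the form $z_i=\max\{u,v\}$ or $z_i=\min\{u,v\}$, where $u$ and $v$ are $C^1$ functions of $x$ or earlier variables $z_j$. This defines a locally Lipschitz map $\zeta:\mathbb R^n\to\mathbb R^s$ with $\zeta_s=\rho$. The two types of steps are equivalent to

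$$0\le z_i-u\perp z_i-v\ge0\qquad\text{and}\qquad0\le u-z_i\perp v-z_i\ge0,$$

respectively. Together with $z_s\le0$, these constraints form a model of $X$ on $B$.

The term $|\min\{G_i,H_i\}|$ equals $|z_i-\max\{u,v\}|$ or $|z_i-\min\{u,v\}|$. Induction on $i$ therefore gives $\|z-\zeta(x)\|\le c_1r(x,z)$, and consequently $\rho(x)\le c_2r(x,z)$. If $x$ is near $x^*\in R$ and $p\in X$ is nearest to $x$, then

$$d_{\hat X}(x,z)\le\|z-\zeta(x)\|+\|(x,\zeta(x))-(p,\zeta(p))\|\le c_1r(x,z)+c_3d_X(x).$$

By (a), the right-hand side is at most a constant multiple of $r(x,z)$. □

A function is *piecewise smooth* near $x^*$ if it is continuous there and its value at each point is that of one of finitely many fixed $C^1$ functions. We call $\rho$ an *exact penalty term* for $X$ at $x^*$ if, near $x^*$, it vanishes on $X$ and satisfies $d_X\le\kappa\rho$ for some $\kappa>0$.

**Corollary 3.4.** *For a closed set $X$ and $x^*\in X$, the following are equivalent, and they imply that some model is calm at $x^*$:*

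*(i) Some finite family of $C^1$ functions has bounded multipliers at $x^*$.*

*(ii) Some min-max function is an exact penalty term at $x^*$.*

*(iii) Some piecewise smooth function is an exact penalty term at $x^*$.*

*Proof.* In view of Theorem 3.3, only (iii) $\Rightarrow$ (i) needs proof. Let $\rho$ be such a term, with pieces $\varphi_j$. After multiplication by a cutoff function, the pieces are defined on $\mathbb R^n$. Let $p\in X$ be close to $x^*$. By continuity, only pieces with $\varphi_j(p)=0$ are selected near $p$. So (2) gives

$$\eta^Tv\le\kappa\|\eta\|\max_{j:\ \varphi_j(p)=0}\nabla\varphi_j(p)^Tv\qquad\text{for all }v\in\mathbb R^n,\ \eta\in N_X^F(p).$$

By the separation theorem, $\eta$ lies in $\kappa\|\eta\|$ times the convex hull of these gradients. □

## 4 Exact Penalization of Definable Feasible Sets

We begin with the obstruction. It extends the implication from error bounds to MPEC-ACQ, used in [12, Lemma 5.5], from the tangent cone to all limit cones. Let $\pi(x,z):=x$.

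**Proposition 4.1.** *Let $X$ be closed, and let a model of $X$ be exact at $x^*$. Let $x\in X$ be sufficiently close to $x^*$, and put $w:=(x,\zeta(x))$. Then every limit cone at $x$ has the form*

$$\pi\big(\{v\mid F'(w)v\in K\}\big), \tag{9}$$

*where $K$ is a tangent cone of $\Lambda$. The cone $T_X(x)$ is obtained for $K=T_\Lambda(F(w))$. In particular, there are at most $2^m3^q$ limit cones at $x$, and $x^*\notin\Sigma(X)$.*

*Proof.* Let $p_k\to x$ in $X$ and $T_X(p_k)\to T$, and put $w_k:=(p_k,\zeta(p_k))$. Passing to a subsequence, we may assume that $K:=T_\Lambda(F(w_k))$ does not depend on $k$.

Let $u\in T$, and choose $u_k\in T_X(p_k)$ with $u_k\to u$. Since $\zeta$ is Lipschitz near $x^*$, there are $v_k\in T_{\hat X}(w_k)$ with $\pi v_k=u_k$ and $\|v_k\|\le c\|u_k\|$, where $c$ is independent of $k$. They satisfy $F'(w_k)v_k\in K$. Any accumulation point $v$ of the $v_k$ satisfies $\pi v=u$ and $F'(w)v\in K$.

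Conversely, let $F'(w)v\in K$. By (4), and by (2) applied to $X$ and to $\Lambda$,

$$d_{T_X(p_k)}(\pi v)\le\kappa\liminf_{t\downarrow0}\frac{d_\Lambda(F(w_k+tv))}{t}=\kappa\,d_K(F'(w_k)v)$$

for all large $k$. The right-hand side tends to zero, so $\pi v\in T$. □

For the converse, we construct a family with bounded multipliers from the tangent cones. This takes three steps. We attach vectors to each cone, show that they are orthogonal to curves in $X$, and realize them as gradients.

Generators of the normal cone are not suitable for the first step, because the polar of a nonconvex cone does not depend continuously on that cone. Instead, for a closed cone $T$, let $Q(T)$ be the element of least Frobenius norm in

$$\mathcal Q(T):=\{Q\in\mathbb R^{n\times n}\text{ symmetric}\mid v^TQv\ge d_T(v)^2\ \text{ for all }v\in\mathbb R^n\}.$$

This set is closed and convex and contains the identity. Hence $Q(T)$ is well defined and positive semidefinite, and its Frobenius norm is at most $\sqrt n$. Let $\operatorname{lin}T:=\{u\mid T+u=T\}$, which is a linear subspace.

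**Lemma 4.2.** *(a) If $T_k\to T$, then $Q(T_k)\to Q(T)$.*

*(b) The range of $Q(T)^{1/2}$ is orthogonal to $\operatorname{lin}T$.*

*(c) Every $\eta\in T^\circ$ equals $Q(T)^{1/2}\lambda$ for some $\lambda$ with $\|\lambda\|\le\|\eta\|$.*

*Proof.* (a) We have $Q(T)+\varepsilon_kI\in\mathcal Q(T_k)$ for a suitable sequence $\varepsilon_k\to0$. So each accumulation point of the $Q(T_k)$ has norm at most that of $Q(T)$. It also belongs to $\mathcal Q(T)$, and hence it equals $Q(T)$.

(b) Let $P$ be the orthogonal projector onto $(\operatorname{lin}T)^\perp$. Since $d_T(Pv)=d_T(v)$, the matrix $PQ(T)P$ belongs to $\mathcal Q(T)$. Its norm is at most that of $Q(T)$, so it equals $Q(T)$. The matrices $Q(T)$ and $Q(T)^{1/2}$ have the same range.

(c) By (2), we have $\eta^Tv\le\|\eta\|\,\|Q(T)^{1/2}v\|$ for all $v$. The right-hand side is the support function of the compact convex set $\{Q(T)^{1/2}\lambda\mid\|\lambda\|\le\|\eta\|\}$. □

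**Lemma 4.3.** *Let $X$ be closed and definable, and let $\gamma:I\to X$ be a $C^1$ curve on an open interval. Then $\gamma'(\tau)\in\operatorname{lin}T_X(\gamma(\tau))$ for all $\tau$ in a dense subset of $I$.*

*Proof.* Put $T_\tau:=T_X(\gamma(\tau))$ and $\psi_t(\tau,v):=d_X(\gamma(\tau)+tv)/t$. By (2) and (D2), $\psi_t(\tau,v)\to d_{T_\tau}(v)$ as $t\downarrow0$. For fixed $v$ and $\varepsilon>0$, the relatively closed sets

$$I_k:=\{\tau\in I\ :\ |\psi_t(\tau,v)-\psi_{1/k}(\tau,v)|\le\varepsilon\ \text{ for all }0<t\le1/k\}$$

therefore cover $I$. By Baire's theorem, the union of their interiors is open and dense.

Let $\tau$ be an interior point of $I_k$. Since $d_X$ is Lipschitz,

$$\psi_t(\tau,v+\gamma'(\tau))=\psi_t(\tau+t,v)+o(1)\qquad(t\downarrow0).$$

For small $t$, the number $\psi_t(\tau+t,v)$ is within $\varepsilon$ of $\psi_{1/k}(\tau+t,v)$. The latter tends to $\psi_{1/k}(\tau,v)$, which is within $\varepsilon$ of $d_{T_\tau}(v)$. Thus

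$$|d_{T_\tau}(v+\gamma'(\tau))-d_{T_\tau}(v)|\le2\varepsilon .$$

Intersect these open dense sets over all rational $v$ and $\varepsilon>0$. On the resulting dense set, $d_{T_\tau}$ is invariant under translation by $\gamma'(\tau)$, as claimed. □

The next proof uses short paths to verify the hypothesis of Whitney's theorem, which is a classical technique.

**Lemma 4.4.** *Let $X$ be closed and definable, and let $S\subseteq X$ be bounded and definable. Let $\xi:S\to\mathbb R^n$ be a bounded definable map that has finitely many cluster values at each point and satisfies $\xi(p)\perp\operatorname{lin}T_X(p)$ for all $p\in S$. Then $S$ has a finite partition into sets $Y_j$, each with a function $\varphi_j\in C^1(\mathbb R^n)$ such that $\varphi_j=0$ and $\nabla\varphi_j=\xi$ on $Y_j$.*

*Proof.* Partition $S$ by (D2), and partition each part by Theorem 2.5(a). Let $Y$ be one of the resulting sets, so that $\xi$ is continuous on $Y$.

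We show that $\xi|_Y$ extends continuously to $\operatorname{cl}Y$. Let $x\in\operatorname{cl}Y$, and surround the cluster values of $\xi|_Y$ at $x$ by open balls with disjoint closures. For small $\varepsilon$, these balls cover $\xi(Y\cap B_\varepsilon(x))$. Any two points of $Y\cap B_{\varepsilon/(2M+1)}(x)$ are joined by a path in $Y\cap B_\varepsilon(x)$, so their images lie in the same ball. Hence there is only one cluster value at $x$, and the extension exists. Let $\omega$ be a modulus of continuity for it.

Let $p,p'\in Y$, and let $\gamma$ be a path from Theorem 2.5(a) that joins them. On each smooth piece, the continuous function $\xi(\gamma)^T\gamma'$ vanishes on a dense set by Lemma 4.3, and hence everywhere. Consequently,

$$|\xi(p)^T(p'-p)|=\Big|\int\big(\xi(p)-\xi(\gamma(\tau))\big)^T\gamma'(\tau)\,d\tau\Big|\le\omega(M\|p'-p\|)\,M\|p'-p\|.$$

By continuity, this estimate holds on $\operatorname{cl}Y$, and Theorem 2.5(b) applies. □

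We can now prove the main result.

**Theorem 4.5.** *Let $X\subseteq\mathbb R^n$ be closed and definable, and let models be understood as in Definition 2.1.*

*(a) No model of $X$ is exact at a point of $\Sigma(X)$.*

*(b) On every open ball $B$ meeting $X$, there is a model of $X$ that is calm, and hence exact, at every point of $(X\cap B)\setminus\Sigma(X)$.*

*(c) The set $\Sigma(X)$ is definable, and $\dim\Sigma(X)\le\dim\operatorname{bd}X-2\le n-3$.*

*Proof.* Statement (a) is contained in Proposition 4.1.

By (D1), the bounded map $A(p):=Q(T_X(p))^{1/2}$ is definable on $X$. Let $Z_0$ be the set of points at which $A$ has infinitely many cluster values, and let $Z:=\operatorname{cl}Z_0$. Both sets are definable by (D3), applied to the closure of the graph of $A$. By Lemma 4.2(a), every cluster value of $A$ at $x$ equals $Q(T)^{1/2}$ for a limit cone $T$ at $x$. Hence $Z\subseteq\Sigma(X)$.

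Put $\chi:=\min\{1,d_Z\}$, with $\chi:=1$ if $Z$ is empty. On $X\cap B$, consider the maps

$$\xi_i(p):=\chi(p)A(p)e_i\qquad(i=1,\dots,n).$$

They have finitely many cluster values at points outside $Z$, and no cluster value other than $0$ at points of $Z$. By Lemma 4.2(b), we may apply Lemma 4.4 to each of them. Collect the resulting functions into one finite family. For every $p\in X\cap B$, this family has $n$ members that vanish at $p$ and have the gradients $\xi_1(p),\dots,\xi_n(p)$ there.

By Lemma 4.2(c), the family has bounded multipliers at every $x^*\in(X\cap B)\setminus Z$, with $\kappa=2/\chi(x^*)$. Theorem 3.3 yields a model on $B$ that is calm at all these points. This proves (b). Since $B$ is arbitrary, (a) now shows that $\Sigma(X)=Z$.

It remains to estimate $\dim Z=\dim Z_0$. We have $A=0$ on the interior of $X$. Let $\Gamma$ be the graph of $A$ over $\operatorname{bd}X$, and let $W:=\operatorname{cl}\Gamma\setminus\Gamma$. Every cluster value of $A$ at $x$, other than $0$ and $A(x)$, lies in the fiber $W_x$. So this fiber is infinite for $x\in Z_0$, and (D3) gives

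$$\dim Z_0\le\dim W-1\le\dim\Gamma-2=\dim\operatorname{bd}X-2\le n-3 .\qquad\square$$

Combining this theorem with Corollary 3.4, we obtain the following criterion.

**Corollary 4.6.** *For a closed definable set $X$ and $x^*\in X$, the following are equivalent:*

*(i) $X$ has finitely many limit cones at each of its points near $x^*$.*

*(ii) Some model of $X$ is calm at $x^*$.*

*(iii) Some model of $X$ is exact at $x^*$.*

*(iv) $X$ has a piecewise smooth exact penalty term at $x^*$.*

*(v) Some finite family of $C^1$ functions has bounded multipliers at $x^*$.*

*These conditions hold at all points of $X$ if $n\le2$ or $\dim X\le1$. They hold at all but finitely many points if $n=3$ or $\dim X=2$.*

*Proof.* The proof of Theorem 4.5 shows (i) $\Rightarrow$ (v). Corollary 3.4 gives (iv) $\Leftrightarrow$ (v) $\Rightarrow$ (ii). Lemma 2.3 and Proposition 4.1 give (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i). The last assertions follow from Theorem 4.5(c). □

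Calmness implies MPEC-ACQ [12, proof of Lemma 5.5], and under MPEC-ACQ local minimizers are M-stationary [9]. So, in the model of Theorem 4.5(b), every local minimizer outside $\Sigma(X)$ of every $C^1$ objective is M-stationary.

## 5 Relations to Standard Constraint Qualifications

We next determine when complementarity constraints and auxiliary variables can be avoided. We say that $X$ is *subsmooth around* $x^*$, cf. [1], if there are an open neighborhood $V$ of $x^*$ and a modulus $\omega$ such that

$$\eta^T(y-p)\le\omega(\|y-p\|)\,\|y-p\|\,\|\eta\|\qquad\text{for all }p,y\in X\cap V,\ \eta\in N_X^F(p). \tag{10}$$

Passing to limits in (10) shows that the graph of $N_X^F$ is closed over $V$. Hence $X$ is Clarke regular at its points in $V$, and its tangent cones there are convex [18, Corollary 6.30].

**Theorem 5.1.** *Let $X$ be closed and definable, and let $x^*\in X$.*

*(a) Some NLP model of $X$ is exact at $x^*$ if and only if $x^*\notin\Sigma(X)$ and $X$ is subsmooth around $x^*$.*

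*(b) Some NLP model of $X$ satisfies MFCQ at $x^*$ if and only if, in addition, $\dim T_X(p)$ is constant for $p\in X$ near $x^*$.*

*Proof.* (a) Let an NLP model be exact at $x^*$. Then $x^*\notin\Sigma(X)$ by Proposition 4.1. Write each equation as two inequalities. By (2) and (4), there is a $\kappa$ such that

$$\eta^Tv\le\kappa\|\eta\|\max\big(\{0\}\cup\{\nabla g_i(p)^Tv\mid g_i(p)=0\}\big) \tag{11}$$

for all $p\in X$ near $x^*$, all $\eta\in N_X^F(p)$ and all $v$. If $g_i(p)=0$ and $y\in X$ is near $x^*$, then $g_i(y)\le 0$ implies $\nabla g_i(p)^T(y-p)\le\omega(\|y-p\|)\|y-p\|$, where $\omega$ is a modulus of continuity of the gradients. Taking $v=y-p$ in (11) proves subsmoothness.

Conversely, let $B$ be an open ball around $x^*$ whose closure lies in $V$ and misses $\Sigma(X)$. Let $\mathcal E$ be a finite set of unit vectors such that every unit vector is within $1/2$ of one of them. For $e\in\mathcal E$ and $p\in X\cap B$, let $\xi_e(p)$ be the projection of $e$ onto $N_X^F(p)$. This map is definable, $\|\xi_e(p)\|\le1$, and $\xi_e(p)\perp\operatorname{lin}T_X(p)$.

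By Moreau's decomposition, $e-\xi_e(p)$ is the projection of $e$ onto $T_X(p)$. The projection onto a closed convex cone depends continuously on the cone, so $\xi_e$ has finitely many cluster values at each point. Applying Lemma 4.4 for all $e\in\mathcal E$, we obtain finitely many pairs $(Y_j,\varphi_j)$.

By (10) and the mean value theorem, there is a modulus $\omega_1$ such that $\varphi_j(y)\le\omega_1(\|y-p\|)\|y-p\|$ for all $y\in X\cap B$ and $p\in Y_j$. Let $\theta_j$ be the function from Lemma 2.6 for $\operatorname{cl}Y_j$ and $\omega_1$, and put $g_j:=\varphi_j-\theta_j$. Then $g_j\le0$ on $X\cap B$. On $Y_j$, the function $g_j$ has the same values and gradients as $\varphi_j$.

Let $x\notin X$ be near $x^*$, let $p\in X$ be nearest to $x$, and put $\eta:=(x-p)/d_X(x)\in N_X^F(p)$. Choose $e\in\mathcal E$ with $\|e-\eta\|\le1/2$. Since projections are nonexpansive, $\|\xi_e(p)-\eta\|\le1/2$, and so $\xi_e(p)^T\eta\ge1/2$. There is a $j$ with $g_j(p)=0$ and $\nabla g_j(p)=\xi_e(p)$. By uniform continuity of the gradients,

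$$g_j(x)\ge\tfrac12d_X(x)-o(d_X(x))\ge\tfrac14d_X(x).$$

Hence the inequalities $g_j\le0$ describe $X$ near $x^*$ and satisfy an error bound there.

(b) MFCQ implies exactness. It also persists at nearby feasible points, where the tangent cone therefore has dimension $n$ minus the number of equations. This proves necessity.

For sufficiency, shrink $B$ so that the subspaces

$$E(p):=T_X(p)^\perp=N_X^F(p)\cap(-N_X^F(p))$$

have constant dimension on $X\cap\operatorname{cl}B$. The map $E$ has a closed graph, so the orthogonal projector $P(p)$ onto $E(p)$ is continuous. Let $b_1,\dots,b_k$ be an orthonormal basis of $E(x^*)$. By (10), applied to $\pm P(p)b_i$, and by Theorem 2.5(b), there are $h_i\in C^1(\mathbb R^n)$ with $h_i(p)=0$ and $\nabla h_i(p)=P(p)b_i$ on $X\cap\operatorname{cl}B$.

Repeat the construction from (a) with the maps

$$\tilde\xi_e(p):=(I-P(p))\,\xi_e(p)\in N_X^F(p),$$

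each restricted to the set where $\|\tilde\xi_e(p)\|\ge1/4$. Keep only those $g_j$ for which $x^*\in\operatorname{cl}Y_j$. Their gradients at $x^*$ are nonzero and lie in the closed convex cone $N_X^F(x^*)\cap E(x^*)^\perp$, which contains no line. Hence some $v\in E(x^*)^\perp$ satisfies $\nabla g_j(x^*)^Tv<0$ for all $j$. Since $\nabla h_i(x^*)=b_i$, the system $g\le0$, $h=0$ satisfies MFCQ at $x^*$.

This system holds on $X\cap B$. Conversely, let $x\notin X$ be near $x^*$ with $h(x)=0$, and choose $p$, $\eta$ and $e$ as in (a). From $h(x)=h(p)=0$, we get $b_i^TP(p)\eta\to0$ as $x\to x^*$. By continuity of $P$, it follows that $P(p)\eta\to0$. So, for $x$ close to $x^*$,

$$\|\tilde\xi_e(p)-\eta\|\le\tfrac12+\|P(p)\eta\|\le\tfrac34 .$$

Thus $\|\tilde\xi_e(p)\|\ge\tilde\xi_e(p)^T\eta\ge1/4$. The point $p$ therefore lies in one of the sets $Y_j$ belonging to $e$, and this set was kept because $p$ is close to $x^*$. As in (a), $g_j(x)\ge d_X(x)/4-o(d_X(x))>0$. Hence the system describes $X$ near $x^*$. □

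In [12], calmness lies between pseudonormality and the Abadie condition. The next two examples show that these gaps also occur for sets, and not only for particular descriptions.

**Example 5.2** Describe the horn $X=\{x\in\mathbb R^3\mid x_3\ge0,\ x_1^2+x_2^2\le x_3^4\}$ by its two defining inequalities and the redundant ones $\pm x_1\le2x_3^2$, $\pm x_2\le2x_3^2$. At the origin, the linearized cone is $\mathbb R_+e_3=T_X(0)$. At every other feasible point, at most one constraint is active, and its gradient is nonzero. So the Abadie condition holds everywhere, and every local minimizer of every smooth objective is a KKT point.

At $(t^2\cos\phi,t^2\sin\phi,t)$ with $t>0$, the tangent cone is the half-space with outer normal $(\cos\phi,\sin\phi,-2t)$. Letting $t\downarrow0$ gives infinitely many limit cones at the origin. Hence no model of $X$ is exact there, and none satisfies MPEC generalized pseudonormality. The sets $X\times\mathbb R^{n-3}$ show that the bound in Theorem 4.5(c) is attained. ◇

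Recall that an NLP model is pseudonormal at $x^*$ if no function $\lambda^Tg+\mu^Th$, with $\lambda\ge0$ supported on the active indices, has zero gradient at $x^*$ and takes positive values arbitrarily close to $x^*$.

**Example 5.3** Let $X=\{x\in\mathbb R^3\mid x_1\ge0,\ 0\le x_3\le x_1x_2^2\}$. This description is calm: replace $x_1$ by $\max\{0,x_1\}$, and then move $x_3$ into its admissible interval. However, no NLP model of $X$ is pseudonormal at the origin.

Suppose that such a model exists. It is calm by [12], so (11) holds. At $p_k:=(0,1/k,0)$, the normal cone is pointed, and its two extreme rays are spanned by $-e_3$ and $(-k^{-2},0,1)$. The gradients of all active inequalities lie in this cone, and those of the equations vanish. By (11), every unit normal is a nonnegative combination of active gradients with coefficient sum at most $\kappa$. So each extreme ray contains an active gradient of norm at least $1/\kappa$.

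Along a subsequence, these gradients belong to two fixed constraints $g_i$ and $g_j$. Both are active at the origin, with $\nabla g_i(0)=-ae_3$ and $\nabla g_j(0)=be_3$ for some $a,b>0$. The function $bg_i+ag_j$ has zero gradient at the origin. At $p_k$, it vanishes and has a nonzero gradient. Hence it takes positive values arbitrarily close to the origin, a contradiction. ◇

For a point $x^*$ of a closed definable set $X$, we thus have the following relations. Each entry on the left asserts that a model of that kind exists.

$$\begin{array}{ccl}
\text{NLP model with MFCQ}&\Longleftrightarrow&x^*\notin\Sigma(X),\ \text{subsmoothness},\ \dim T_X\text{ locally constant}\\
\Downarrow&&\\
\text{pseudonormal NLP model}&&\\
\Downarrow&&\\
\text{exact NLP model}&\Longleftrightarrow&x^*\notin\Sigma(X),\ \text{subsmoothness}\\
\Downarrow&&\\
\text{exact model}&\Longleftrightarrow&x^*\notin\Sigma(X)\\
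\Downarrow&&\\
\text{model with MPEC-ACQ near }x^*&&
\end{array}$$

None of the vertical arrows can be reversed. For the first, the system $0\le x_2\le x_1^2$ is pseudonormal at the origin, where the dimension of the tangent cone drops. The other counterexamples are, in order, Example 5.3, the set $C$, and Example 5.2.

## 6 Final Remarks

For a closed definable set, the tangent cones decide whether the failure of exact penalization can be repaired by a different model. One model repairs it at all points of a given ball where this is possible. We close by showing that the three restrictions in Theorem 4.5 are needed.

*Definability.* The set $X=\{0\}\cup\{2^{-k}\mid k\in\mathbb N\}$ has only two tangent cones, so $\Sigma(X)=\emptyset$. In a model that is exact at $0$, formula (9) would give a $v$ with $\pi v=1$ and $r(w^*+tv)=o(t)$. Then (4) would imply $d_X(t)=o(t)$ as $t\downarrow0$, which is false.

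*Smoothness.* The class $C^1$ cannot be replaced by $C^2$. Let $X=\{(t,t^{3/2})\mid t\ge0\}$, and suppose that a $C^2$ model is exact at $0$. Put $K:=T_\Lambda(F(w^*))$. For feasible $w=(x,\zeta(x))$ near $w^*$, we have $d_K(F'(w^*)(w-w^*))=O(\|x\|^2)$. Hoffman's error bound for linear inequalities [11], applied to each polyhedral piece of $K$, and (9) give $d_{T_X(0)}(x)=O(\|x\|^2)$. But this distance equals $t^{3/2}$.

*Auxiliary variables.* Without a condition on $z$, Theorem 4.5(a) fails. The horn is the projection of the system $x_1=z_1x_3^2$, $x_2=z_2x_3^2$, $x_3\ge0$, $\|z\|^2\le1$, whose active gradients are always linearly independent. Here a whole disk lies over the origin.

Our construction proves existence and gives no useful bound on the size of the model. We also do not know a geometric characterization of the sets that have a model satisfying MPEC generalized pseudonormality.
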